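# Maximal spaces shared by two wavelet bases

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The maximal space of an estimator, for a given loss and a given rate, is the set of all functions that it recovers at this rate. Cohen, DeVore, Kerkyacharian and Picard [7] determined this set for wavelet thresholding. The same has since been done for more general bases [16] and for other rules (see e.g. [1]). In these results the basis is fixed, and the answer is a condition on the coefficients in that basis.

If the wavelet is smooth enough and has enough vanishing moments for the rate in question, this condition defines a weak Besov space, and the choice of wavelet is immaterial. Otherwise the maximal space is tied to the basis. It contains, for instance, all finite sums of the chosen wavelets, however rough they are.

This leads to the following question: which functions are estimated at a given rate *in two different wavelet bases at once*, and what does this say about a third basis? We shall show that any two bases decide the matter for all bases of at least the same order. Three features of the answer should be pointed out.

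- It comes from an inequality which holds for each function and each noise level. To our knowledge this inequality is new even for smooth wavelets.
- The common maximal space depends on the two wavelets only through the smaller number $N$ of vanishing moments. Their smoothness plays no role.
- At the rate associated with $N$ derivatives, the common maximal space can be exactly a Sobolev space or the space $BV$.

### 1.1 Wavelets

We call a real function $\theta$ on $\mathbb R^d$ *admissible* if it is bounded, compactly supported, and satisfies
$$\|\theta(\cdot+h)-\theta\|_{L_1}\le C|h|^\eta \tag{1}$$
for some $\eta>0$. A *system* $\Psi$ consists of admissible univariate scaling functions $\varphi,\tilde\varphi$ and wavelets $\psi,\tilde\psi$, which come from dyadic multiresolution analyses and generate biorthogonal bases [4, 9]. The Haar system and all compactly supported Hölder continuous systems are included.

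Let $S_\Psi$ be the space of all sums $\sum_{k\in\mathbb Z}c_k\varphi(\cdot-k)$, with no growth condition on $(c_k)$. The *order* of $\Psi$ is the largest $N\ge1$ such that $S_\Psi$ contains the polynomials of degree less than $N$. It is also the number of vanishing moments of $\tilde\psi$. Two systems are *distinct* if $\varphi'$ is not a multiple of an integer translate of $\varphi$.

In dimension $d$ we use the tensor product wavelets $\psi^\omega$, $\omega\in\{0,1\}^d\setminus\{0\}$, and we define $S^d_\Psi$ from $\varphi\otimes\dots\otimes\varphi$. We write $\Pi_N$ for the polynomials of degree less than $N$ in each variable.

The functions $f$ to be estimated are $\mathbb Z^d$-periodic, and $L_p=L_p(\mathbb T^d)$. For a dyadic cube $Q=2^{-j}(k+[0,1)^d)$ of level $j(Q)=j\ge0$, we set $\theta_Q=2^{jd/2}\theta(2^j\cdot-k)$. We denote by $BQ$ the concentric cube dilated by $B$. The set of cubes of level $j$ modulo $\mathbb Z^d$ is $\mathcal D_j$, and $\mathcal D=\bigcup_{j\ge0}\mathcal D_j$. Brackets denote integrals over $\mathbb R^d$.

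For $\lambda=(Q,\omega)$, put $|\lambda|=j(Q)$ and $\beta_\lambda=\langle f,\tilde\psi^\omega_Q\rangle$, and let $\psi_\lambda$ be the periodization of $\psi_Q^\omega$. The projectors
$$P_jf=\int_{\mathbb T^d}f+\sum_{|\lambda|<j}\beta_\lambda\psi_\lambda \tag{2}$$
are uniformly bounded on $L_p$ and converge strongly to the identity for $p<\infty$. We shall also use the following standard facts:

- $(P_jf)(2^{-j}\cdot)\in S_\Psi^d$, and the $\psi^\omega$ have mean zero.
- $\|P_{j+1}f-P_jf\|_p^p\sim2^{jd(p/2-1)}\sum_{|\lambda|=j}|\beta_\lambda|^p$.
- The $\psi_\lambda$ and the constant $1$ form a Riesz basis of $L_2$.

### 1.2 A simple example

For the quadratic loss, the benchmark for thresholding at level $t$ is the ideal risk $\sum_\lambda\min(\beta_\lambda^2,t^2)$ of Donoho and Johnstone [13]. Take three pairwise distinct systems of the same order, for example the Daubechies system of order 4, its mirror image, and the least asymmetric system of order 4. We shall prove that, for all $f$ and all $t>0$,
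$$\sum_\lambda\min(|\beta''_\lambda|,t)^2\le C\Big[\sum_\lambda\min(|\beta_\lambda|,t)^2+\sum_\lambda\min(|\beta'_\lambda|,t)^2\Big]. \tag{3}$$
Neither term on the right can be dropped. A function may therefore be much easier to estimate in one of these bases than in the others, but never in two of them.

The usual comparison of two bases shows that the change of basis matrix is bounded on $\ell_\tau$ for a range of $\tau>0$. This compares rates of decay in a corresponding range. It does not give (3), which counts the large coefficients regardless of their size.

Now take the Haar system together with any system distinct from it. Our results imply that a bounded function on $\mathbb T^2$ has bounded variation *if and only if* thresholding has mean square error $O(\sqrt{\log n/n})$ in both bases. It was known that $BV$ functions have wavelet coefficients in weak $\ell_1$, and that no size condition in a single basis characterizes $BV$ [8, 5].

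### 1.3 Contents of the paper

The estimators are defined in §2, and §3 describes their risk in one basis. That section is essentially known [7, 13, 16], and we give short proofs to cover rough multivariate wavelets. The comparison theorems are proved in §4. The common maximal space is identified in §5, and §6 contains examples.

The idea that misaligned rough approximations can detect smoothness goes back to the inverse theorems for splines with mixed knots [10, §12.2]. The closest results to ours are those of Jaffard and Krim [15] and of Garrigós, Seeger and Ullrich [14]. They add shifted copies to the Haar system and obtain characterizations of Hölder spaces [15], and of univariate Besov spaces, first order Sobolev spaces and $BV$ [14]. We treat arbitrary pairs of systems, in any dimension and at every rate, and we compare the risks of individual functions.

The results of §5 are related to the weak-type formulas for Sobolev norms in [3, 2], to the description of weak Besov spaces by differences in [11], and to Petrushev's theory of free knot splines [17].

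## 2 Model and thresholding estimators

We observe
$$dY=f\,dx+n^{-1/2}dW\quad\text{on }\mathbb T^d,\qquad n\ge3. \tag{4}$$
The errors $\hat\beta_\lambda-\beta_\lambda$ of the empirical coefficients are centered Gaussian variables of variance at most $C/n$. Let $c(n)=(\log n/n)^{1/2}$ and $t_n=\kappa c(n)$, and let $J_n$ be the largest integer with $2^{J_nd}\le c(n)^{-2}$. The local thresholding estimator is
$$\hat f^n_\Psi=Y(\mathbb T^d)+\sum_{|\lambda|<J_n}\hat\beta_\lambda\mathbf 1\{|\hat\beta_\lambda|\ge t_n\}\psi_\lambda. \tag{5}$$
Its soft version $\tilde f^n_\Psi$ uses the coefficients $\operatorname{sign}(\hat\beta_\lambda)(|\hat\beta_\lambda|-t_n)_+$ instead. We always take $\kappa$ large enough in terms of $p$, $d$ and the systems involved.

Unless otherwise stated, $2\le p<\infty$ and $0<\alpha<1$. The maximal space is
$$G_\Psi=\{f\in L_p:\ \mathbb E\|\hat f^n_\Psi-f\|_p^p=O(c(n)^{\alpha p})\}.$$
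Three parameters are attached to the rate:
$$q=(1-\alpha)p,\qquad s=\frac d2\Big(\frac pq-1\Big),\qquad r=\frac{d\alpha}2. \tag{6}$$
Note that $r<s$ and $(s+d/2)q=dp/2$.

## 3 Weak spaces and the risk in one basis

Let $\mu$ be the measure on $\mathcal D$ with weights $\mu_Q=|Q|^{1-p/2}\ge1$. For a nonnegative family $b=(b_Q)_{Q\in\mathcal D}$, we define
$$K(b,t)=\sum_{Q}\mu_Q\min(b_Q,t)^p,\qquad T(b,J)=\sum_{j(Q)\ge J}\mu_Qb_Q^p. \tag{7}$$
We write $K_\Psi(f,t)$ and $T_\Psi(f,J)$ when $b_Q=b_Q^\Psi:=\max_\omega|\beta_{(Q,\omega)}|$. For $p=2$, $K_\Psi$ is the ideal risk up to a factor $2^d$.

We have $K(b,t)=\int_0^tpu^{p-1}\mu\{b>u\}\,du$. Hence the bound $K(b,t)\le Ct^{p-q}$ for all $t>0$ is equivalent to the weak condition $\mu\{b>t\}\le C't^{-q}$ for all $t>0$.

Part (a) of the next lemma is Temlyakov's argument [18], in the weighted form of [6].

**Lemma 1** *(a) If $\mu\{b>u\}\le Au^{-q}$ for all $u>0$, then*
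$$\Big\|\sum_Q|Q|^{-1/2}\min(b_Q,t)\mathbf 1_{BQ}\Big\|_p^p\le C_B\,A\,t^{p-q}.$$
*(b) Let $\gamma,\tau>0$ with $\gamma\tau=dp/2$. If $b_Q\le2^{-\gamma j(Q)}w(x)$ whenever $x\in Q$, then $\mu\{b>t\}\le Ct^{-\tau}\|w\|_\tau^\tau$.*

**Proof** (a) A point lies in boundedly many $BQ$ of each level, and $|Q|^{-1/2}$ grows geometrically with the level. For a finite set $E$ this gives
$$\Big\|\sum_{Q\in E}|Q|^{-1/2}\mathbf 1_{BQ}\Big\|_p^p\le C\int\sum_{Q\in E}|Q|^{-p/2}\mathbf 1_{BQ}\le C\mu(E).$$
Now use $\min(b,t)\le\sum_{k\ge0}2^{-k}t\,\mathbf 1\{b>2^{-k-1}t\}$ and the triangle inequality.

(b) We have $\mu\{b>t\}\le\int\sum_j2^{j\gamma\tau}\mathbf 1\{2^{j\gamma}<w/t\}$, and the sum is geometric. □

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. Taking $\gamma=d/2$ and $w=C\mathcal Mg$ in (b), we obtain for every admissible $\theta$
$$\mu\{Q:|\langle g,\theta_Q\rangle|>t\}\le Ct^{-p}\|g\|_p^p. \tag{8}$$

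**Lemma 2** *(a) A function $f\in L_p$ belongs to $G_\Psi$ if and only if, for some $C$ and all $t>0$, $J\ge0$,*
$$K_\Psi(f,t)\le Ct^{p-q}\quad\text{and}\quad T_\Psi(f,J)\le C2^{-Jrp}. \tag{9}$$
*(b) For $p=2$, uniformly in $f$ and $n$,*
$$\mathbb E\|\tilde f^n_\Psi-f\|_2^2\sim n^{-1}+K_\Psi(f,t_n)+T_\Psi(f,J_n).$$

**Proof** (a) Write $b=b^\Psi$. The second condition in (9) is equivalent to $\|f-P_Jf\|_p=O(2^{-Jr})$. If $f\in G_\Psi$, it follows from $f-P_{J_n}f=(I-P_{J_n})(f-\hat f_\Psi^n)$.

A coefficient with $t_n/4<|\beta_\lambda|\le t_n/2$ is always estimated with an error larger than $t_n/4$. Applying (8) to $\hat f_\Psi^n-f$ gives $\mu\{t_n/4<b\le t_n/2\}\le Ct_n^{-q}$. Since $t_{n+1}/t_n\to1$, we get $\mu\{u<b\le2u\}\le Cu^{-q}$ for small $u$. For the other $u$ this follows from (8) applied to $f$. Dyadic summation gives the weak condition.

Conversely, assume (9). Consider the event that all the empirical coefficients used in (5), including the mean, are within $t_n/2$ of their true values. On this event each wavelet coefficient is estimated with error at most $\min(|\beta_\lambda|,3t_n/2)$. Lemma 1(a) then gives $\|\hat f_\Psi^n-P_{J_n}f\|_p^p\le Ct_n^{p-q}$.

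The complementary event has probability at most $2n^{1-\kappa^2/C}$. Each coefficient error is always at most $t_n+|\hat\beta_\lambda-\beta_\lambda|$, so that $\mathbb E\|\hat f_\Psi^n-P_{J_n}f\|_p^{2p}=O(n^{3p})$. By the Cauchy–Schwarz inequality, this event contributes $O(c(n)^p)$ when $\kappa$ is large.

(b) Soft thresholding of $\beta+\xi$ at level $t$ has error at most $\min(|\beta|,2t)+(|\xi|-t)_+$. The error is at least $\min(|\beta|,t)$ when $\xi\beta\le0$, which has probability at least $1/2$. For large $\kappa$, the terms $\mathbb E(|\xi|-t_n)_+^2$ add up to $O(1/n)$. The estimate of the mean has variance $1/n$, and the Riesz basis property completes the proof. □

## 4 Comparison of bases

### 4.1 Statement of the results

Let $m_Q(f)$ be the mean of $f$ on $Q$, and let $e_1,\dots,e_d$ be the coordinate vectors. For $N\ge1$ and $Q\in\mathcal D_j$, we set
$$\delta_Q=\delta_Q(f)=|Q|^{1/2}\max_{1\le i\le d}\Big|\sum_{l=0}^N(-1)^l\binom Nl m_{Q+l2^{-j}e_i}(f)\Big|. \tag{10}$$
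Thus $\delta_Q=\max_i|\langle f,\theta^i_Q\rangle|$ for admissible step functions $\theta^i$ orthogonal to $\Pi_N$. For $d=N=1$, these are the oversampled Haar coefficients of [14], up to normalization.

We write $K_N(f,t)=K(\delta,t)$ and $T_N(f,J)=T(\delta,J)$. Let $\mathcal G_N$ be the space of those $f\in L_p$ which satisfy (9) with $K_N,T_N$ in place of $K_\Psi,T_\Psi$.

**Theorem 1** *Let $2\le p<\infty$.*

*(a) If $\Psi$ has order at least $N$, then*
$$K_\Psi(f(\cdot+h),t)\le CK_N(f,t). \tag{11}$$
*(b) If $\Psi$ and $\Psi'$ are distinct and $N$ is the smaller of their orders, then*
$$K_N(f,t)\le C[K_\Psi(f,t)+K_{\Psi'}(f,t)]. \tag{12}$$
*Both inequalities also hold with $T(\cdot,J)$ in place of $K(\cdot,t)$. The constants do not depend on $f\in L_p$, $h\in\mathbb R^d$, $t>0$ or $J\ge0$.*

**Theorem 2** *Let $\Psi$ and $\Psi'$ be distinct, and let $N$ be the smaller of their orders. For $2\le p<\infty$, $0<\alpha<1$ and $f\in L_p$, the following are equivalent:*

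*(i) $f\in G_\Psi\cap G_{\Psi'}$;*

*(ii) every translate of $f$ belongs to $G_{\Psi''}$, for every system $\Psi''$ of order at least $N$;*

*(iii) $f\in\mathcal G_N$.*

*Moreover, for each such $\Psi''$ there is a constant $C$ such that, for all $f\in L_2$ and all $n\geq 3$,*
$$\mathbb E\|\tilde f^n_{\Psi''}-f\|_2^2\le C\big[\mathbb E\|\tilde f^n_{\Psi}-f\|_2^2+\mathbb E\|\tilde f^n_{\Psi'}-f\|_2^2\big]. \tag{13}$$

Theorem 2 follows at once from Theorem 1 and Lemma 2.

**Remarks**

(R1) Consider a finite library of pairwise distinct systems of the same order. By (13), for each $f$ and $n$, all the soft thresholding risks except possibly the smallest are within a fixed factor of one another.

(R2) Let $\sigma_m(f,\Psi)$ be the error of best $L_2$ approximation of $f$ by a constant and $m$ wavelets of $\Psi$. For systems as in Theorem 2, there is an integer $C$ such that
$$\sigma_{Cm}(f,\Psi'')\le C[\sigma_m(f,\Psi)+\sigma_m(f,\Psi')],\qquad m\ge1.$$
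Indeed, for $p=2$ we have $K_\Psi(f,t)\sim\inf_{k\ge0}[\sigma_k(f,\Psi)^2+kt^2]$. Take any $\sigma>\sigma_m(f,\Psi)+\sigma_m(f,\Psi')$ and $t^2=\sigma^2/m$. Theorem 1 gives a $k$ with $\sigma_k(f,\Psi'')^2+k\sigma^2/m\le C\sigma^2$.

The proof of Theorem 1 has three steps. Two distinct multiresolution analyses share only polynomials (§4.2). It follows that every coefficient is controlled by *strictly finer* coefficients of the two bases (§4.3). This property allows us to count the large coefficients (§4.4).

### 4.2 The intersection of two multiresolution analyses

In this subsection $\Psi,\Psi'$ and $N$ are as in Theorem 1(b).

**Lemma 3** $S^d_\Psi\cap S^d_{\Psi'}=\Pi_N$.

**Proof** The inclusion $\supset$ is clear. We prove the other one first for $d=1$, and we set $H=S_\Psi\cap S_{\Psi'}$.

Suppose that $\varphi\in S_{\Psi'}$ and $\varphi'\in S_\Psi$. By biorthogonality, the two coefficient sequences are finitely supported and are convolution inverses of each other. Each then has a single nonzero term, which contradicts distinctness. We may thus assume that $\varphi\notin S_{\Psi'}$, so that
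$$g=\varphi-\sum_k\langle\varphi,\tilde\varphi'(\cdot-k)\rangle\varphi'(\cdot-k)$$
is nonzero and compactly supported.

If $\sum c_k\varphi(\cdot-k)\in H$, then $\sum c_kg(\cdot-k)=0$. Pairing with the translates of $g$ shows that $(c_k)$ satisfies a fixed nontrivial linear recurrence with constant coefficients. Hence $H$ is finite dimensional.

By refinability, $u\mapsto u(\cdot/2)$ maps $H$ into itself. It is injective, hence bijective. Since $H$ is invariant under integer translations, it is therefore invariant under all dyadic rational translations. Being closed in $L_{1,\rm loc}$, it is invariant under all translations and under mollification. Its smooth elements form a dense subspace, so all its elements are smooth and $D=d/dx$ acts on $H$.

The dilation conjugates $D$ to $2D$ on $H$. Thus $D$ is nilpotent and $H$ consists of polynomials. Taking differences shows that if $H$ contains a polynomial of degree $k$, it contains all those of degree at most $k$. Hence $k<N$.

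Now let $d>1$ and $u\in S_\Psi^d\cap S_{\Psi'}^d$. Integrating $u$ against a test function of the variables other than $x_i$ gives an element of $H$. Thus $\partial_i^Nu=0$ for every $i$, that is, $u\in\Pi_N$. □

**Lemma 4** *Every admissible $\theta$ orthogonal to $\Pi_N$ is a sum $\theta^1+\theta^2$ of admissible functions, with $\theta^1\perp S_\Psi^d$ and $\theta^2\perp S^d_{\Psi'}$.*

**Proof** Let $\mathcal F$ be the vector space of admissible functions. Let $Z$ and $Z'$ be its subspaces orthogonal to $S^d_\Psi$ and $S^d_{\Psi'}$. It suffices to show that every linear form $\ell$ on $\mathcal F$ which vanishes on $Z+Z'$ vanishes at $\theta$. No continuity of $\ell$ is assumed.

Let $\phi,\tilde\phi$ be the tensor product scaling functions of $\Psi$. For $v\in\mathcal F$, the function $v-\sum_k\langle v,\phi(\cdot-k)\rangle\tilde\phi(\cdot-k)$ belongs to $Z$, and the sum is finite. Hence
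$$\ell(v)=\langle v,u\rangle,\qquad u=\sum_k\ell(\tilde\phi(\cdot-k))\,\phi(\cdot-k)\in S^d_\Psi.$$
In the same way $\ell$ is represented by some $u'\in S^d_{\Psi'}$. Since $\mathcal F\supset C_c^\infty$, we have $u=u'$. By Lemma 3, $u\in\Pi_N$, and so $\ell(\theta)=0$. □

### 4.3 Control by finer scales

The distance between two cubes of $\mathcal D$ will mean the sup-norm distance between their centers on $\mathbb T^d$. For $Q\in\mathcal D_j$, let $\mathcal D_m^B(Q)$ be the set of cubes of $\mathcal D_{j+m}$ at distance at most $B2^{-j}$ from $Q$. For nonnegative families $a$ and $b$, we write $a\prec b$ if
$$\mu_Qa_Q^p\le C\sum_{m\ge1}2^{-\varepsilon m}\sum_{R\in\mathcal D^B_m(Q)}\mu_Rb_R^p,\qquad Q\in\mathcal D, \tag{14}$$
for some $C,B,\varepsilon>0$. When the families depend on $f$, these constants must not. It is essential that the sum starts at $m=1$.

**Lemma 5** *Let $\theta$ be admissible and $B_0\ge1$. Let $(c_R)$ be a periodic nonnegative family indexed by the dyadic cubes of $\mathbb R^d$, and let $u_R$ have mean zero, with $|u_R|\le|R|^{-1/2}c_R\mathbf 1_{B_0R}$. Then, for $m_0\in\{0,1\}$,*
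$$\mu_Q\Big(\sum_{j(R)\ge j(Q)+m_0}|\langle u_R,\theta_Q\rangle|\Big)^p\le C\sum_{m\ge m_0}2^{-\varepsilon m}\sum_{R\in\mathcal D_m^B(Q)}\mu_Rc_R^p.$$
*The constants $C,B,\varepsilon$ depend only on $\theta,B_0,p,d$, and can be taken the same for all $\theta(\cdot-z)$, $z\in[0,1]^d$.*

**Proof** We first work in $\mathbb R^d$, where by scaling we may take $Q=[0,1)^d$. Let $p'$ be the conjugate exponent, and let $w_R$ be the distance from $\theta$ to the constants in $L_{p'}(B_0R)$. Then $|\langle u_R,\theta\rangle|\le C\mu_R^{1/p}c_Rw_R$. By Jensen's inequality, bounded overlap, (1) and the boundedness of $\theta$,
$$\sum_{j(R)=m}w_R^{p'}\le C\sup_{|h|_\infty\le B_02^{-m}}\|\theta(\cdot+h)-\theta\|_{p'}^{p'}\le C2^{-\eta m}.$$
Therefore
$$\sum_{j(R)=m}|\langle u_R,\theta\rangle|\le C2^{-\eta m/p'}\Big(\sum_R\mu_Rc_R^p\Big)^{1/p},$$
where the last sum runs over the cubes of level $m$ for which $B_0R$ meets the support of $\theta$. Hölder's inequality in $m$ gives the estimate with $\varepsilon=\eta/2$. On returning to the torus, each cube is repeated a bounded number of times. □

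**Lemma 6** *Let $\theta$ be admissible and orthogonal to $\Pi_N$.*

*(a) The family $a_Q=\sup_{z\in[0,1]^d}|\langle f,\theta(\cdot-z)_Q\rangle|$ satisfies $a\prec\delta$.*

*(b) If $\Psi,\Psi',N$ are as in Theorem 1(b), then $(|\langle f,\theta_Q\rangle|)_Q\prec\max(b^\Psi,b^{\Psi'})$.*

**Proof** (a) Consider a cubic block of $M^d$ dyadic cubes of level $k$, with $M\ge N$. An array indexed by the block has vanishing $N$-th differences in each direction exactly when it is the array of means of a polynomial in $\Pi_N$. By equivalence of norms in finite dimension, there is $P\in\Pi_N$ such that
$$\max_R|m_R(f-P)|\le C_M2^{kd/2}\max_R\delta_R, \tag{15}$$
where both maxima are over the block.

We use average interpolation, as in [12]. On a cube $R$ of level $k$, let $A_kf$ be the polynomial in $\Pi_N$ with the same means as $f$ on the cubes $R+2^{-k}l$, $l\in\{0,\dots,N-1\}^d$. The operators $A_k$ are local, are uniformly bounded on $L_p$, and reproduce $\Pi_N$. Hence $A_kf\to f$ in $L_p$.

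The function $u_R=(A_{k+1}f-A_kf)\mathbf 1_R$ has mean zero. It depends only on the means of $f$ on a block of $(2N)^d$ cubes of level $k+1$, and it does not change when an element of $\Pi_N$ is subtracted from $f$. By (15),
$$|u_R|\le C|R|^{-1/2}\delta_R^*\mathbf 1_R, \tag{16}$$
where $\delta_R^*$ is the maximum of $\delta$ on this block.

For $Q\in\mathcal D_j$, write $f=A_{j+1}f+\sum_{j(R)\ge j+1}u_R$ and pair with $\theta(\cdot-z)_Q$. Lemma 5 and (16) control the sum. For the first term, apply (15) to a block of level $j+1$ around $Q$, of sufficiently large fixed size. Since $\theta(\cdot-z)\perp\Pi_N$, we may replace $f$ by $f-P$. This term is then at most $C\max\{\delta_R:R\in\mathcal D_1^B(Q)\}$, uniformly in $z$.

(b) Apply Lemma 4 to $\theta(\cdot/2)$ and rescale. This gives $\theta=\theta^1+\theta^2$, where $\theta^1$ is orthogonal to $u(2\cdot)$ for all $u\in S^d_\Psi$, and $\theta^2$ has the same property for $\Psi'$. For $Q\in\mathcal D_j$ we then have $\langle P_{j+1}f,\theta_Q^1\rangle=0$, so that
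$$\langle f,\theta_Q^1\rangle=\sum_{j(R)\ge j+1}\Big\langle\sum_\omega\beta_{(R,\omega)}\psi_R^\omega,\ \theta_Q^1\Big\rangle.$$
Lemma 5 applies with $c_R=Cb_R^\Psi$ and $m_0=1$. We treat $\theta^2$ in the same way, using $\Psi'$. □

### 4.4 Counting the large coefficients

**Lemma 7** *If $a\prec b$ and $b\prec b$, then $K(a,t)\le CK(b,t)$ and $T(a,J)\le CT(b,J)$. Here $C$ depends only on $p$, $d$ and the constants in (14).*

**Proof** For given $R$ and $m$, there are boundedly many $Q$ with $R\in\mathcal D_m^B(Q)$. Summing (14) thus gives the inequality for $T$. For $K$, we may take $t=1$ by homogeneity.

*The case $p>2$.* For $R\in\mathcal D_m^B(Q)$ we have $\mu_Q=2^{-md(p/2-1)}\mu_R$. With $\varepsilon'=\min(\varepsilon,d(p/2-1))>0$, (14) gives
$$\mu_Q\min(a_Q,1)^p\le C\sum_{m\ge1}2^{-\varepsilon'm}\sum_{R\in\mathcal D_m^B(Q)}\mu_R\min(b_R,1)^p,$$
and we sum over $Q$.

*The case $p=2$.* Now $\mu_Q=1$, and one very large $b_R$ allows $a_Q$ to exceed $1$ on many coarser levels. We compensate for this by using $b\prec b$ and a logarithmic potential.

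Put $x_Q=b_Q^2$. We may assume that $K(b,1)<\infty$, so that $\sum x_Q<\infty$. We choose common constants $C_0\ge1$, $B\in\mathbb N$ and $\rho=2^{-\varepsilon}$ in the two hypotheses, which become
$$\max(a_Q^2,x_Q)\le C_0U_Q,\qquad U_Q=\sum_{m\ge1}\rho^m\sum_{R\in\mathcal D_m^B(Q)}x_R.$$
Let $B'=2B+1$ and $\mathcal N(Q)=\mathcal D_0^{B'}(Q)$. This set has at most $M=(2B'+1)^d$ elements.

*Step 1: reduction to the dyadic tree.* Fix an integer $J$. We shall move each mass $x_Q$ to a cube $\pi(Q)\in\mathcal N(Q)$, and put
$$y_Q=\sum_{\pi(R)=Q}x_R,\qquad Z_Q=\sum_{R\subsetneq Q}\rho^{\,j(R)-j(Q)}y_R,\qquad X_Q=y_Q+Z_Q.$$
On levels $j>J$, let $\pi$ be the identity. We then define $\pi$ on the levels $j=J,J-1,\dots,0$ in turn. When level $j$ is reached, $Z$ is already defined on that level, and we let $\pi(Q)$ be a cube at which $Z$ is largest in $\mathcal N(Q)$.

Let $Q\in\mathcal D_j$ with $j\le J$, and let $R$ occur in $U_Q$. The ancestor of $\pi(R)$ of level $j$ lies at distance at most $(B+B'/2+1/2)2^{-j}=B'2^{-j}$ from $Q$. Consequently
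$$U_Q\le\sum_{Q'\in\mathcal N(Q)}Z_{Q'}\le MZ_{\pi(Q)}. \tag{17}$$
Each cube has at most $M$ preimages under $\pi$. Hence $y_Q\le C_1Z_Q$ whenever $j(Q)\le J$, with $C_1=C_0M^2$.

*Step 2: summation.* Let $\Phi(x)=\log(1+x)$. For $j(Q)\le J$, Step 1 gives
$$\Phi(X_Q)-\Phi(Z_Q)\le\frac{y_Q}{1+Z_Q}\le C_1\min(y_Q,1).$$
Moreover $Z_Q$ is the sum of $\rho X_R$ over the children $R$ of $Q$. Since $\Phi$ is subadditive,
$$\Phi(X_Q)\le C_1\min(y_Q,1)+\sum_{R\text{ child of }Q}\Phi(\rho X_R).$$
We sum over the levels $0,\dots,J$. Using $\sum\min(y_Q,1)\le K(b,1)$ and $\sum_{R\in\mathcal D_{J+1}}X_R\le\sum_{j(R)>J}x_R$, we obtain
$$\sum_{j(Q)\le J}[\Phi(X_Q)-\Phi(\rho X_Q)]\le C_1K(b,1)+\sum_{j(R)>J}x_R.$$
On the left we use
$$\Phi(X)-\Phi(\rho X)\ge\frac{(1-\rho)X}{1+X}\ge\frac{1-\rho}2\min(X,1).$$
By (17), $\min(a_Q^2,1)\le C_0\sum_{Q'\in\mathcal N(Q)}\min(X_{Q'},1)$. It follows that
$$\sum_{j(Q)\le J}\min(a_Q^2,1)\le\frac{2C_0M}{1-\rho}\Big[C_1K(b,1)+\sum_{j(R)>J}x_R\Big].$$
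This inequality no longer involves $\pi$, and we let $J\to\infty$. □

### 4.5 Proof of Theorem 1

(a) Lemma 6(a), applied to the step functions which define $\delta$, gives $\delta\prec\delta$. Applied to the $\tilde\psi^\omega$, which are orthogonal to $\Pi_N$, it gives $a\prec\delta$ for
$$a_Q=\max_\omega\sup_{z\in[0,1]^d}|\langle f,\tilde\psi^\omega(\cdot-z)_Q\rangle|.$$
Split $2^jh$ into its integer and fractional parts. We see that the coefficients of $f(\cdot+h)$ of level $j$ are bounded by the $a_Q$, up to a permutation of $\mathcal D_j$. Lemma 7 gives (11) and its analogue for $T$.

(b) Let $b=\max(b^\Psi,b^{\Psi'})$. Lemma 6(b) gives $b\prec b$ when applied to the dual wavelets of both systems, and $\delta\prec b$ when applied to the step functions. Lemma 7 gives (12) and its analogue for $T$. □

## 5 Identification of the common maximal space

### 5.1 Statement of the result

Fix an orthonormal system $\Psi^\circ$ of class $C^N$ and of order at least $N$. For $r<N$, the condition $T_{\Psi^\circ}(f,J)=O(2^{-Jrp})$ characterizes $B^r_\infty(L_p)$ [4]. For $s<N$, the condition $K_{\Psi^\circ}(f,t)\le Ct^{p-q}$ defines the weak Besov space $WB_q^s(L_q)$ of [7].

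Let $BV^N$ be the space of periodic integrable functions whose pure derivatives $\partial_i^Nf$ are finite measures. In particular $BV^1=BV$.

**Theorem 3** *Let $q,s,r$ be given by (6).*

1. *If $s<N$, then $\mathcal G_N=WB^s_q(L_q)\cap B^r_\infty(L_p)$.*
2. *If $s=N$ and $q>1$, then $\mathcal G_N=W^N(L_q)\cap B^r_\infty(L_p)$. If $s=N$ and $q=1$, then $\mathcal G_N\subset BV^N\cap B_\infty^r(L_p)$, with equality when $p>2$ or $d=2$.*
3. *The space $\mathcal G_N$ contains a nonconstant function if and only if $s\le\max(N,\,N-1+1/q)$.*
4. *Let $d=1$ and $p=2$, with any $s>0$. Then $f\in\mathcal G_N$ if and only if $f\in B_\infty^r(L_2)$ and the $L_2$ distance from $f$ to the piecewise polynomials of degree less than $N$ with $m$ free pieces is $O(m^{-s})$.*

### 5.2 Proof of Theorem 3

Let $E_jf$ be the function equal to $m_Q(f)$ on each $Q\in\mathcal D_j$. Let $\Delta_{i,j}$ be the $N$-th forward difference with step $2^{-j}e_i$. For $\tau>0$,
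$$\sum_{Q\in\mathcal D_j}\mu_Q\delta_Q^\tau\sim2^{jd(p-\tau)/2}\sum_i\|\Delta_{i,j}E_jf\|_\tau^\tau. \tag{18}$$

In parts 1, 2 and 4 we have $r<N$. The condition on $T_N$ is then equivalent to $f\in B^r_\infty(L_p)$. One direction follows from $T_{\Psi^\circ}\le CT_N$. The other follows from (18) with $\tau=p$, because $E_j$ is a contraction which commutes with $\Delta_{i,j}$. In these parts it remains to study the weak condition
$$\mu\{\delta>t\}\le At^{-q},\qquad t>0. \tag{19}$$

#### 5.2.1 Part 1

Theorem 1(a) gives the inclusion $\subset$. Conversely, suppose that $b=b^{\Psi^\circ}$ satisfies the weak condition. For $Q\in\mathcal D_j$, put $\delta'_Q=\delta_Q(f-P_jf)$ and $\delta''_Q=\delta_Q(P_jf)$, using the projectors of $\Psi^\circ$.

Lemma 5 with $m_0=0$, together with $\mu_Q\le\mu_R$ for finer $R$, gives
$$K(\delta',t)\le C\sum_{m\ge0}2^{-\varepsilon m}K(b,2^{\varepsilon m/p}t)\le Ct^{p-q}.$$

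Since $\Psi^\circ$ is of class $C^N$, a wavelet of level $j-m$ satisfies $\delta_Q(\psi_\lambda)\le C2^{-m(N+d/2)}$. Only boundedly many wavelets of that level contribute. Choose $\gamma$ with $s+d/2<\gamma<N+d/2$. Then $\delta''_Q\le C\max2^{-m\gamma}b_R$, where the maximum is over $m\ge1$ and those $R$ for which $Q\in\mathcal D_m^B(R)$. Since $\mu(\mathcal D_m^B(R))\le C2^{mdp/2}\mu_R$ and $\gamma q>dp/2$,
$$\mu\{\delta''>t\}\le C\sum_{m\ge1}2^{mdp/2}(2^{m\gamma}t)^{-q}\le Ct^{-q}.$$
As $\delta\le\delta'+\delta''$, this proves (19).

#### 5.2.2 Part 2

Assume (19), for the moment with any $s$. Since $\mu_Q\ge1$, we have $\delta_Q^q\le A$. The levels $0,\dots,J$ have total measure $M_J\le C2^{Jdp/2}$, so
$$\sum_{j(Q)\le J}\mu_Q\delta_Q^q\le\int_0^A\min(A/v,M_J)\,dv=A(1+\log M_J)=O(J).$$
The sums over single levels are therefore bounded along an infinite sequence of $j$. Along this sequence, (18) gives
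$$\|\Delta_{i,j}E_jf\|_q\le C2^{-js},\qquad i=1,\dots,d. \tag{20}$$

Now $2^{jN}\Delta_{i,j}E_jf\to\partial_i^Nf$ in the sense of distributions. If $s=N$, weak compactness shows that $\partial_i^Nf$ is in $L_q$ when $q>1$, and is a finite measure when $q=1$. For $q>1$, the Marcinkiewicz multiplier theorem then gives $f\in W^N(L_q)$.

Conversely, let $\nu=\sum_i|\partial_i^Nf|$ and $B=2N+3$. Writing the $N$-th difference as an $N$-fold integral of the derivative, after mollification if necessary, we get
$$\delta_Q\le2^{-j(N-d/2)}\nu(BQ),\qquad Q\in\mathcal D_j. \tag{21}$$

If $q>1$, then $\delta_Q\le C2^{-j(N+d/2)}\mathcal M\nu$ on $Q$. Lemma 1(b) with $\tau=q$ gives (19).

If $q=1$ and $p>2$, we use a covering argument of the kind found in [5]. Here (21) reads $\mu_Q\delta_Q\le\nu(BQ)$. If $\delta_Q>t$, one of the $B^d$ cubes which make up $BQ$ belongs to
$$\mathcal E=\{R:\nu(R)>B^{-d}t\mu_R\}.$$
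Thus $\mu\{\delta>t\}\le C\mu(\mathcal E)$. The weights grow geometrically, so $\mathcal E$ is finite, and a cube $R$ together with its ancestors has measure at most $C\mu_R$. The minimal cubes of $\mathcal E$ are disjoint. Hence $\mu(\mathcal E)\le C\nu(\mathbb T^d)/t$.

If $q=1$ and $p=d=2$, then $N=1$. We use the following theorem: for $g\in BV(\mathbb R^2)$, at most $C|g|_{BV}/t$ of the $L_2$-normalized wavelet coefficients of $g$ exceed $t$ in modulus. This holds for the Haar basis [8] and for the Daubechies bases (see [5]). Apply it to $g=\zeta f$, where $\zeta$ is a smooth cutoff equal to $1$ on a large cube. We get the weak condition in two distinct systems, one of which has order $1$, and (12) gives (19).

#### 5.2.3 Part 3

Let $f\in\mathcal G_N$ and $s>\max(N,N-1+1/q)$. If $q\ge1$, then (20) gives $\partial_i^Nf=0$.

If $q<1$, fix $k$ and put $m=2^{j-k}$ for $j>k$. The identity
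$$(z^m-1)^N=(1+z+\dots+z^{m-1})^N(z-1)^N$$
expresses $\Delta_{i,k}$ through at most $Nm$ translates of $\Delta_{i,j}$, with coefficients at most $m^{N-1}$. Along the sequence in (20),
$$\|\Delta_{i,k}E_jf\|_q^q\le Cm^{1+(N-1)q}2^{-jsq}\to0.$$
Hence $\Delta_{i,k}f=0$ for every $k$, and again $\partial_i^Nf=0$. In both cases $f$ is a periodic polynomial, and so is constant.

For the converse, suppose that on each level $j$
$$\mu\{Q\in\mathcal D_j:\delta_Q\ne0\}\le C2^{j\gamma_1},\qquad\delta_Q\le C2^{-j\gamma_2},$$
with $\gamma_1\le q\gamma_2$ and $\gamma_2\ge d/2$. Geometric summation gives (19) and $T_N(f,J)\le C2^{-J\gamma_2(p-q)}\le C2^{-Jrp}$. Thus $f\in\mathcal G_N$.

For $f=\cos2\pi x_1$ we can take $\gamma_1=dp/2$ and $\gamma_2=N+d/2$, which covers $s\le N$. For a nonconstant periodic spline in $x_1$ of degree $N-1$ with simple knots, we can take $\gamma_1=dp/2-1$ and $\gamma_2=N-1+d/2$. This covers $s\le N-1+1/q$.

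#### 5.2.4 Part 4

Here $\mu$ is the counting measure and $s=1/q-1/2$. Assume (19), which then also holds for $\delta^*$. In the expansion $f=A_0f+\sum u_R$, keep $A_0f$ and the terms with $\delta_R^*>t$. This gives a piecewise polynomial with at most $1+Ct^{-q}$ pieces. By (16) and Lemma 1(a), the error is at most $Ct^{1-q/2}=Ct^{qs}$, as required.

For the converse we follow the usual Bernstein argument (cf. [17]). Let $v=P\mathbf 1_I$, where $P\in\Pi_N$ and $I\subset[0,1)$ is an interval. On each level, $\delta_Q(v)\ne0$ for boundedly many $Q$, and
$$\delta_Q(v)\le C\|v\|_2\min(|Q|/|I|,\,|I|/|Q|)^{1/2}.$$
Fix $0<\tau<\min(1,q)$. By subadditivity and Hölder's inequality, a piecewise polynomial $g$ with $m$ pieces satisfies
$$\sum_Q\delta_Q(g)^\tau\le Cm^{1-\tau/2}\|g\|_2^\tau.$$

Let $g_k$ have $2^k$ pieces, with $\|f-g_k\|_2\le C2^{-ks}$. Applying the last bound to $g_0$ and to the differences $g_l-g_{l-1}$, $l\le k$, we obtain $\sum_Q\delta_Q(g_k)^\tau\le C2^{k(1-\tau/q)}$. Together with (8) for $f-g_k$, this gives
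$$\#\{\delta(f)>2t\}\le Ct^{-\tau}2^{k(1-\tau/q)}+Ct^{-2}2^{-2ks}.$$
For $t\le1$, the choice $2^k\sim t^{-q}$ yields (19). For $t>1$, (8) suffices. □

## 6 Examples

### 6.1 Sobolev spaces and bounded variation

As observed in [7], the Besov condition is redundant when $p\ge q+2$. Indeed, (19) implies $\delta_Q\le C\mu_Q^{-1/q}$, and therefore
$$T_N(f,J)\le K_N\big(f,C2^{-Jd(p-2)/(2q)}\big)\le C2^{-Jrp}.$$

This applies when $d=1$, $s=N$ and $q\ge1$, since then $p=(2N+1)q$. For two distinct systems of smaller order $N$, the rate
$$\mathbb E\|\hat f^n-f\|_p^p=O\big((\log n/n)^{Nq}\big) \tag{22}$$
thus holds in both if and only if $f\in W^N(L_q)$ for $q>1$, or $f\in BV^N$ for $q=1$. In particular, $BV(\mathbb T)$ is the set on which the cubic risk is $O(\log n/n)$ for the Haar system and for one other system.

The bivariate statement of §1.2 is the case $d=p=2$, $N=q=1$. Here $r=1/2$, and a bounded $BV$ function satisfies $\|f(\cdot+h)-f\|_2^2\le C|h|$.

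### 6.2 Even functions

Let $\Psi$ be an orthonormal system of order $N$ other than the Haar system. Its scaling function is not symmetric [9, §8.1], so $\Psi$ is distinct from its mirror image. If $f(-x)=f(x)$, the coefficients of $f$ in these two systems agree up to a permutation of each level. Theorem 1 gives
$$K_\Psi(f,t)\sim K_N(f,t),\qquad T_\Psi(f,J)\sim T_N(f,J).$$

For even functions, one basis is therefore enough. For example, let $d=1$, $q>1$ and $N\ge2$. An even function belongs to $W^N(L_q)$ if and only if the estimator (5) in the Daubechies basis of order $N$ attains the rate (22).

### 6.3 The hypotheses are needed

*Two bases.* Every $G_\Psi$ contains the finite wavelet sums and so is dense in $L_p$. Beyond the limit in Theorem 3(3), the maximal spaces of two distinct systems nevertheless share only the constants.

Similarly, let $p=2$ and $f=\psi_\lambda$. Then $K_\Psi(f,t)\le t^2$. The relation $b\prec b$ of §4.5 forces $f$ to have infinitely many nonzero coefficients in any distinct system $\Psi'$. Hence $K_{\Psi'}(f,t)/t^2\to\infty$ as $t\to0$, and neither term can be dropped in (3).

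*The order.* Let $\Psi''$ have order less than $N$, and take $s=N$ and $q\ge1$. By Theorems 2 and 3(3), $G_\Psi\cap G_{\Psi''}$ contains only constants. Thus $\mathcal G_N\not\subset G_{\Psi''}$.

*The exponent.* Inequality (12) fails for $1\le p<2$. Let $d=1$, and let $\Psi,\Psi'$ be orthonormal and continuous. The restriction of $S_\Psi+S_{\Psi'}$ to $[-1,1]$ is a finite dimensional space which does not contain $\mathbf 1_{[0,1]}$. Hence there is a step function $v$, supported in $[-1,1]$ and orthogonal to this space, with $\int_0^1v\ne0$.

Let $f$ be the periodization of $v(2^J\cdot)$, $J\geq 1$. In both systems, its coefficients vanish on the levels $j<J$, and boundedly many are nonzero on each other level. Therefore
$$K_\Psi(f,t)+K_{\Psi'}(f,t)\le Ct^p2^{-J(1-p/2)}.$$
However, the means of $f$ on the two halves of $\mathbb T$ are opposite and nonzero. So $K_N(f,t)\ge2^{p/2-1}t^p$ for small $t$, and no constant in (12) works for all $J$.

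## 7 Concluding remarks

It is asked in [7] whether the maximal spaces of nonlinear methods are robust under a change of method. For a change of wavelet in local thresholding, with $2\le p<\infty$, Theorem 2 determines the robust part at every rate:
$$\bigcap_{\operatorname{order}(\Psi'')\ge N}G_{\Psi''}=G_\Psi\cap G_{\Psi'}=\mathcal G_N$$
for any two distinct systems of smaller order $N$.

Two points are not settled here. The comparison (13) at a fixed sample size is proved for soft thresholding, whereas for hard thresholding we compare only the maximal spaces. Also, when $p=2$, $q=1$ and $d=2N\ge4$, the space $\mathcal G_N$ is described exactly by the differences (10), but we have proved only one of its two inclusions with $BV^N\cap B^r_\infty(L_2)$.
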